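# The worst-case loss of constant interventions in a household mean-field model: failure of the turnpike and doubly exponential growth in the household size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be lost by keeping interventions constant in the household mean-field model of antimicrobial resistance of Soma et al. They proved a turnpike property under a dissipativity condition and left open whether this condition always holds. Let $\bar u<1$ be the largest allowed reduction of a route and $\varphi<1$ the share of outside acquisition due to the community. For households with $n$ nodes, let $R_n$ be the supremum, over all rates and cost weights, of the ratio between the long-run costs of the best constant and the best time-dependent intervention. For three nodes, we show that dissipativity can fail for every $\varphi$ once $\bar u>1/4$. When $1-\varphi\ge(1-\bar u)^2$, we prove that $R_3$ is within absolute constant factors of $1/\big((1-\bar u)\sqrt{1-\varphi}\big)$. For fixed $\bar u$ and $\varphi$, we prove that $R_n=(1-\bar u)^{-\Theta(2^n)}$ as $n\to\infty$. A weaker doubly exponential upper bound holds uniformly in $\varphi$. The examples treat the soil in periodic pulses and use very strong transmission inside the household.

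## 1 Introduction

Resistant bacteria circulate between the people, animals and soil of a household, and between households through the community. A health service that acts on these routes must choose a schedule as well as a level of effort. A constant schedule is the simplest, so it is useful to know how much this simplicity can cost.

Soma et al. [1] model each household by a Markov chain and control the mean-field limit of many households. Their system is monotone, their cost of effort is strictly convex, and each constant intervention has one globally attracting equilibrium. Under strict dissipativity, they show that the best constant intervention loses a bounded amount on any horizon [1, Theorem 5.8]. They establish dissipativity for costly interventions and weak community feedback, check it numerically for parameters from Burkina Faso, and leave the general case open.

Time-dependent policies are known to help in other models. Sheffield [2] showed that oscillation improves on constant control in a linearised SEIR model. Masoero [3] constructed potential mean-field games whose long-run value is below the stationary one. Katz et al. [4] studied the gain from small periodic perturbations of the rates of a Markov chain. The closest idea to ours is that of Khasin, Dykman and Meerson [5], who found that pulses of vaccination can greatly speed up random extinction in one finite population. We use random extinction inside each household, and we ask for the worst case over all parameters.

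Write $\varepsilon=1-\bar u$ and $\delta=1-\varphi$. Our results are as follows.

1. We construct households with $n$ nodes whose mean time to extinction is asymptotically proportional to the transmission rate from the soil raised to the power $2^{n-3}$ (Proposition 3.2). For comparison, the persistence exponents found in [6], for household networks with comparable loss rates, are at most the number of individuals.
2. For three nodes, every $\bar u>1/4$ and every $\varphi$, there are parameters for which no storage function exists and the turnpike property fails. For $n$ nodes, $\bar u>1/(2^{n-3}+2)$ suffices (Theorem 4.2).
3. For all $n\ge3$, $\bar u$ and $\varphi$ (Theorem 5.1),
$$4^{-n}\,\varepsilon^{-2^{n-4}}\le R_n\le\delta^{-1}\varepsilon^{-2^{n-1}}.$$
4. For three nodes and $\delta\ge\varepsilon^2$ (Theorem 5.4),
$$\frac1{144\,\varepsilon\sqrt\delta}\le R_3\le\frac{900}{\varepsilon\sqrt\delta}.$$
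5. Whatever the community share, $R_n\le(2/\varepsilon)^{5\cdot4^n}$ (Theorem 6.2).

Section 2 recalls the model. Section 3 constructs the households used for the lower bounds of Section 4. Sections 5 and 6 prove the upper bounds, and Section 7 discusses the limits of the results.

## 2 The model

### 2.1 Households and interventions

A household has $n\ge3$ nodes: the hosts $1,\dots,n-1$ (people and animals) and the soil $E$. Its state $x$ is the set of nodes that carry the trait. An intervention is a measurable function $u(t)\in[0,\bar u]^n$. Node $k$ loses the trait at rate $\gamma_k$ and acquires it at rate
$$(1-u_k)\,a_k(s)+\sum_{j\in x}\beta_{jk}(u),\qquad a_k(s)=\alpha_k\Big(\delta+\varphi\,\frac s{\bar s}\Big).$$
Here $\beta_{Ek}(u)=(1-u_E)\beta_{Ek}$, and $\beta_{jk}(u)=\beta_{jk}$ for a host $j$. We call $(1-u_k)a_k(s)$ the *outside rates* and $\beta_{Ek}(u)$ the *soil rates*.

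The mean-field equation is the forward equation for the law $p(t)$ of this chain, with community pressure $s=\omega\cdot m$ and prevalences $m_k=p(\{x:k\in x\})$. The baseline $\bar p$ is the stationary law with outside rates $\alpha_k$ and no intervention. Its prevalences are $\bar m$, and $\bar s=\omega\cdot\bar m$. The running cost is
$$\ell(p,u)=w\cdot m+\tfrac12\sum_kB_ku_k^2.$$

Throughout, $\bar u\in(0,1)$ and $\varphi\in[0,1)$. The other parameters are *admissible* if $\alpha_k,\gamma_k,B_k>0$, $\beta_{jk}\ge0$, and $w,\omega$ are nonnegative and nonzero. For $n=3$ this is the model of [1], and for larger $n$ it belongs to the class of [1, Remark 2.2].

### 2.2 Known properties

We write $\preceq$ for the stochastic order induced by inclusion. We use the following facts.

**(F1)** The chain can be built from independent Poisson processes of outside arrivals, transmission arrows and loss marks. A node carries the trait exactly when a path of arrows avoiding the marks joins it to an arrival or to an initial carrier. Two chains with the same loss rates can be coupled so as to preserve inclusion if their acquisition rates satisfy $\lambda_k(x,t)\le\tilde\lambda_k(\tilde x,t)$ whenever $x\subset\tilde x$ and $k\notin\tilde x$ [1, Lemma 4.1 and proof of Lemma 4.8].

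**(F2)** If $u\ge\tilde u$ and $p(0)\preceq\tilde p(0)$, the mean-field solutions satisfy $p(t)\preceq\tilde p(t)$ [1, Theorem 4.2].

**(F3)** Multiplying all constant outside rates by $\vartheta\in(0,1)$ multiplies each stationary prevalence by at least $\vartheta$ [1, Lemma 4.8].

**(F4)** For constant $u$, let $g_u(s)$ be the stationary value of $\omega\cdot m$ when the pressure is frozen at $s$. Then $g_u(s)/s$ is strictly decreasing. The mean-field equation has a unique, globally attracting equilibrium [1, Theorem 4.9]. We denote its prevalences by $m^\infty(u)$; by (F2), $m^\infty(u)\le\bar m$.

**(F5)** Consider a stationary probability of a finite irreducible chain, or a mean occupation time or absorption probability of a finite absorbing chain. By the matrix-tree theorem [7, 8], it is a ratio of two polynomials in the transition rates with nonnegative coefficients. Each monomial contains at most one rate out of each state. The same holds for a nonnegative linear combination $f$ of quantities of one kind, since they share a denominator. Two consequences are:

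- If rates out of $j$ states are multiplied by factors in $[\vartheta,1]$, then $f$ is multiplied by a factor in $[\vartheta^j,\vartheta^{-j}]$.
- For every transition rate $r$, $r\,\partial f/\partial r\le f$.

### 2.3 The long-run problem

Let $\ell_s$ be the minimum of $\ell$ over the equilibria of constant interventions. Let $V_T$ be the minimum of $\int_0^T\ell\,dt$ over all interventions, with $p(0)=\bar p$. We write $\langle\cdot\rangle$ for the average over a period.

**Lemma 2.1.** *The limit $\ell_*=\lim_{T\to\infty}V_T/T$ exists, equals $\inf_TV_T/T$, and is at most $\ell_s$. There are periodic solutions $(p,u)$ with $\langle\ell\rangle$ arbitrarily close to $\ell_*$.*

*Proof.* By (F2), $p(T)\preceq\bar p$ for every intervention, and hence $V_{T+T'}\le V_T+V_{T'}$. This gives the limit and the infimum, and (F4) gives $\ell_*\le\ell_s$. Repeat an optimal intervention on $[0,T]$ periodically. By (F2), the laws $p(jT)$ decrease, so they converge to the initial law of a periodic solution. Its mean cost lies between $\ell_*$ and $V_T/T$. ∎

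We study
$$R_n=R_n(\bar u,\varphi)=\sup\ \ell_s/\ell_*,$$
where the supremum is over all admissible parameters. A change of the time unit affects neither $\ell_s$ nor $\ell_*$.

## 3 Households as reservoirs

In this section the household is *isolated*, meaning that its outside rates are zero, and $v=1-u_E\in[\varepsilon,1]$ is constant. Let $\tau_v(x)$ be the mean time to reach $\emptyset$ from $x$. Let $\tau'_v(x)$ be the mean time spent in
$$\mathcal D=\{x\ne\emptyset:\ 1\notin x\}.$$
We say that an exponent $d\ge1$ is *realised on $n$ nodes* if, along some sequence of rates $(\beta,\gamma)$ and uniformly in $v\in[\varepsilon,1]$,
$$\tau_v(x)\to v^d\ \text{ for every }x\ni1,\qquad\tau'_v(x)\to0\ \text{ for every }x.\tag{1}$$

The limits below use the continuity of the mean numbers of visits of a finite absorbing chain in its transition probabilities. They are uniform in $v$, because the transition probabilities converge uniformly and the limiting chains are absorbing for all $v$ in the compact interval $[\varepsilon,1]$.

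**Proposition 3.1.** *The exponent $d=n-1$ is realised on $n$ nodes, with equal loss rates.*

*Proof.* Give every node the loss rate $\gamma=K^d$. For each host $i$ put $\beta_{Ei}=K\gamma$ and $\beta_{iE}=b$, with no transmission between hosts. As $b\to\infty$, the soil is recontaminated at once whenever some host is a carrier. The number $j$ of carrier hosts then rises at rate $(d-j)\gamma Kv$ and falls at rate $j\gamma$. From $j=0$ the household becomes empty at rate $\gamma$.

Started at $0$, this birth and death chain spends mean time $\gamma^{-1}\binom dj(Kv)^j$ at $j$. The mean time to descend from $i\ge1$ to $i-1$ is
$$\frac1{i\gamma\binom di}\sum_{j\ge i}\binom dj(Kv)^{j-i}=O(1/K).$$
So, from any nonempty state, the mean time at $j=d$ tends to $v^d$ as $K\to\infty$, and the remaining mean time tends to zero. ∎

With unequal loss rates, one more host can double the exponent. The reason is that the trait can pass through the rest of the household twice, once to reach the new host and once after leaving it.

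**Proposition 3.2 (Exponential sensitivity).** *The exponent $d=2^{n-3}$ is realised on $n$ nodes.*

*Proof. Step 1: adding slow hosts.* Let $\mathcal B$ be an isolated household containing the soil. Let $\zeta_v$ be the total time during which the soil carries the trait, starting from $\{E\}$. For $\rho>0$ put
$$Z(v)=\mathbb E\zeta_v,\qquad\psi(v)=\mathbb E\big[1-e^{-\rho v\zeta_v}\big].$$
The variable $\zeta_v$ is stochastically smaller than $\zeta_1$, which has a finite second moment. Hence $\psi(v)/\rho\to vZ(v)$ uniformly as $\rho\to0$.

Multiply all rates of $\mathcal B$ by $N$. Add one or two hosts, linked only to the soil, with loss rate $\gamma$, $\beta_{Ei}=N\rho$ and $\beta_{iE}=b$. Call a maximal period during which some node of $\mathcal B$ is a carrier a *burst*. Between bursts, each added carrier starts a new one from $\{E\}$ at rate $b$.

Let $N\to\infty$. A burst has mean length $O(1/N)$, so with probability $1-O(1/N)$ it contains no event of rate $\gamma$ or $b$. A burst started from $\{E\}$ therefore passes the trait to a given free added host with probability tending to $\psi(v)$. Its mean soil time, multiplied by $N$, tends to $Z(v)$.

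*Step 2: doubling.* Add one host, with $\gamma=1$, and start from $\{E\}$. In the limit, the first burst reaches this host with probability $\psi(v)$, and the host then starts $b$ further bursts on average. The mean soil time $Z^+$ of the enlarged household thus satisfies
$$NZ^+(v)\to Z(v)\big(1+b\psi(v)\big).$$
Take $b=\rho^{-2}$, with $\rho$ small and then $N$ large. This makes $Z^+(v)/Z^+(1)$ arbitrarily close to $v\,(Z(v)/Z(1))^2$. For the soil alone, $Z$ is constant. By induction, there is a household with $r$ hosts for which $Z(v)/Z(1)$ is arbitrarily close to $v^{2^r-1}$.

*Step 3: the reservoir.* Take this household with $r=n-3$, and add hosts $1$ and $2$ with $\gamma=K$ and $b=2K^2/\psi(1)$. As $N\to\infty$, the number of carriers among these two hosts has the transitions
$$1\to2\ \text{ at rate }b\psi(v),\qquad2\to1\ \text{ at rate }2K,\qquad1\to0\ \text{ at rate }K.$$
Started at $1$, it spends mean time $1/K$ at $1$ and mean time $\psi(v)/\psi(1)$ at $2$. Starting at $2$ adds $1/(2K)$. An initial burst takes negligible time and, in the limit, causes no loss at these two hosts.

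So the limit of $\tau'_v$ is at most $1/K$, and the limit of $\tau_v(x)$ is $\psi(v)/\psi(1)+O(1/K)$ for $x\ni1$. For small $\rho$, the ratio $\psi(v)/\psi(1)$ is close to $vZ(v)/Z(1)$, hence to $v^{2^{n-3}}$. Taking $K$ large proves (1). ∎

## 4 Lower bounds

A household satisfying (1) behaves like a single node with loss rate $v^{-d}$. This rate is convex in $v$, although every rate of the model is affine in $v$. The next proposition transfers this observation to the control problem.

For $\alpha>0$, let
$$F(y)=\big(\alpha\delta+\varphi(1+\alpha)y\big)(1-y).$$
For $z\ge1$, let $y^*(z)$ be the unique root of $F(y)=zy$ in $[0,1]$.

**Proposition 4.1 (Scalar reduction).** *Suppose that $d$ is realised on $n$ nodes, and let $\alpha,\kappa>0$. There is a sequence of admissible parameters along which*
$$\liminf\ell_s\ge\min_{\varepsilon\le v\le1}\big[\kappa\,y^*(v^{-d})+(1-v)^2\big],\tag{2}$$
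$$\limsup\ell_*\le\kappa\,y^*\big(\mathbb E\xi^{-d}\big)+\mathbb E(1-\xi)^2,\tag{3}$$
*for every random variable $\xi$ taking two values in $[\varepsilon,1]$.*

*Proof.* Use the rates of (1). Let $\alpha_1=\alpha$ and let the other $\alpha_k$ tend to zero. Let $B_1\to\infty$ and set the other $B_k$ equal to $2$. Choose the weights so that $\omega\cdot m=m_1$ and $w\cdot m=\kappa m_1$.

Consider the chain with constant $v$, a bounded outside rate $a$ at node $1$, and outside rates $o(1)$ elsewhere. Put $y=1-p(\emptyset)$, so that $m_1=y-p(\mathcal D)$. The isolated generator maps $\tau_v$ to $-\mathbf 1_{x\ne\emptyset}$ and $\tau'_v$ to $-\mathbf 1_{\mathcal D}$. An arrival at node $1$ changes the state only in $\mathcal D\cup\{\emptyset\}$. Hence, by (1),
$$\frac d{dt}\,p\tau'_v=-p(\mathcal D)+o(1),\qquad\frac d{dt}\,p\tau_v=-y+a(1-y)v^d+O(p(\mathcal D))+o(1).\tag{4}$$

*Step 1: constant interventions.* In a stationary state both derivatives vanish, so $p(\mathcal D)\to0$. At the baseline, (4) gives $\bar m_1\to\alpha/(1+\alpha)$. Consequently
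$$a_1(s)=\alpha\delta+\varphi(1+\alpha)s+o(1),$$
and the other $a_k(s)$ are $o(1)$, so (4) applies to the mean-field equation. Since $\ell_s\le\kappa$ and $B_1\to\infty$, the static optimum has $u_1\to0$. By (4), its prevalence is $m_1=y^*(v^{-d})+o(1)$. This proves (2).

*Step 2: switching.* Fix $T$ and a piecewise constant function $v(t)$ on $[0,T]$, and apply no intervention to the hosts. Let $\hat y$ solve
$$\dot{\hat y}=F(\hat y)-v(t)^{-d}\hat y,\qquad\hat y(0)=1.$$
Consider an interval on which $v$ is constant, and suppose that $y\le\hat y+o(1)$ at its left end. By (4), $\int p(\mathcal D)\,dt\to0$ on this interval. The function $\tilde y=v^{-d}p\tau_v$ satisfies
$$y-\tilde y=O(p(\mathcal D))+o(1),\qquad\dot{\tilde y}=F(\tilde y)-v^{-d}\tilde y+O(p(\mathcal D))+o(1).$$
Also $\tilde y\le y+o(1)$, because $\tau_v$ is largest at the full state. Gronwall's lemma gives $\tilde y\le\hat y+o(1)$ throughout the interval.

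The derivative of $y-\tilde y$ is bounded above, since $\dot y$ is at most the total outside rate and $\dot{\tilde y}$ is bounded. As $\int|y-\tilde y|\,dt\to0$, this forces $y\le\tilde y+o(1)$ at the right end. We can therefore pass to the next interval. By Lemma 2.1,
$$\limsup\ell_*\le\frac1T\int_0^T\big[\kappa\hat y+(1-v)^2\big]dt.$$

Let $v(t)$ alternate between the values of $\xi$, in the corresponding proportions. As the period tends to zero, $\hat y$ converges uniformly to the solution with $v^{-d}$ replaced by $\mathbb E\xi^{-d}$. That solution tends to $y^*(\mathbb E\xi^{-d})$, and letting $T\to\infty$ gives (3). ∎

A *storage function* is a bounded function $\Sigma$ on the reachable laws such that, along all solutions,
$$\int_0^T(\ell-\ell_s)\,dt+\Sigma(p(T))-\Sigma(p(0))\ge0.$$
Strict dissipativity [1, Assumption 5.7] implies that one exists.

**Theorem 4.2 (Failure of the turnpike).** *Let $d=\max(n-1,2^{n-3})$ and $\bar u>1/(d+2)$. For every $\varphi$ there are admissible parameters with $\ell_*<\ell_s$. For these parameters no storage function exists. On all sufficiently long horizons, optimal pairs $(p,u)$ stay a fixed distance from every static optimum during a fixed positive fraction of the time.*

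*Proof.* As $\alpha\to0$, uniformly in $v$,
$$\frac{y^*(v^{-d})}\alpha\to\frac{\delta v^d}{1-\varphi v^d}.\tag{5}$$
The limit is increasing and convex in $v$. Choose $v_0$ with $1/(d+2)<1-v_0<\bar u$. Then choose $\kappa_0>0$ so that the strictly convex function
$$\kappa_0\frac{\delta v^d}{1-\varphi v^d}+(1-v)^2$$
has its minimum at $v_0$. For small $\alpha$ and $\kappa=\kappa_0/\alpha$, a minimiser $v_1$ in (2) also satisfies $1/(d+2)<1-v_1<\bar u$.

As a function of $z=v^{-d}$, the cost $(1-v)^2$ has derivative $\frac2d(1-v)v^{d+1}$. It is therefore strictly concave in $z$ where $1-v>1/(d+2)$. Let $\xi^{-d}$ take two values close to $v_1^{-d}$, with mean $v_1^{-d}$. The right side of (3) is then strictly smaller than that of (2), so $\ell_*<\ell_s$ far enough along the sequence.

A storage function would give $V_T\ge T\ell_s-O(1)$, which is now impossible. Finally, $\ell\ge0$, so Markov's inequality shows that an optimal pair has $\ell\le(\ell_s+\ell_*)/2$ during a fraction of the time bounded away from zero. At these times it is a fixed distance from every static optimum, because $\ell$ is Lipschitz. ∎

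For $n=3$ the condition is $\bar u>1/4$. The example has equal loss rates, $\beta_{E1}=\beta_{E2}$, $\beta_{1E}=\beta_{2E}$ and $\beta_{12}=\beta_{21}$, which are the symmetries used in the application of [1].

**Theorem 4.3 (Size of the loss).** *For $d=n-1$ and for $d=2^{n-3}$,*
$$R_n\ge\frac1{18\,d^2\,\varepsilon^{d/2}\big(\varepsilon^{d/2}+\sqrt\delta\big)}.$$

*Proof.* Take $\alpha=1$ and $\kappa=d^{-2}$. Since $F(1/4)\ge3/8$, we have $y^*(z)\ge1/4$ for $z\le3/2$. If $1-v\le1/(3d)$, then $v^{-d}\le3/2$, and the first term in (2) is at least $1/(4d^2)$. Otherwise the second term is at least $1/(9d^2)$. So the right side of (2) is at least $1/(9d^2)$.

Put $h=\varepsilon^{d/2}$ and $f=h(2h+\sqrt\delta)$. If $f\ge1$, the claimed bound is below $1$ and holds trivially. Otherwise let $\xi=\varepsilon$ with probability $f$ and $\xi=1$ with probability $1-f$. Then $\mathbb E\xi^{-d}\ge2+\sqrt\delta/h$. Since $F(y)\le\delta+2y$, we have $y^*(z)\le\delta/(z-2)$ for $z>2$. The right side of (3) is thus at most $h\sqrt\delta+f=2h(h+\sqrt\delta)$. ∎

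*Remark 4.4.* Proposition 4.1 gives better constants in particular cases. Take $n=3$, $d=2$, and the values $\bar u=0.9$ and $\varphi=0.5$ of [1]. Let $\kappa=2/\alpha$ and $\alpha\to0$. By (5), the limiting static cost is at least $\min_v[v^2+(1-v)^2]=1/2$. Maximal soil treatment during one tenth of the time gives $2/20.8+0.081<0.178$ in (3). Hence $R_3(0.9,0.5)>2.8$.

## 5 Upper bounds for a given community share

### 5.1 Any number of nodes

**Theorem 5.1 (Doubly exponential growth).** *For all $n\ge3$, $\bar u$ and $\varphi$,*
$$4^{-n}\varepsilon^{-2^{n-4}}\le R_n\le\delta^{-1}\varepsilon^{-2^{n-1}}.$$

*Proof.* The lower bound follows from Theorem 4.3 with $d=2^{n-3}$, since $36d^2\le4^n$.

Under the maximal intervention $\bar u\mathbf 1$, the outside rates are at least $\varepsilon\delta\alpha_k$. The soil rates affect the transitions out of $2^{n-1}-1$ states. By (F1), (F3) and (F5),
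$$m^\infty(\bar u\mathbf 1)\ge\varepsilon\delta\cdot\varepsilon^{2^{n-1}-1}\,\bar m.$$
By (F2), every solution started from $\bar p$ has $m(t)\ge m^\infty(\bar u\mathbf 1)$. Since $\ell_s\le w\cdot\bar m$, the upper bound follows. ∎

### 5.2 Three nodes

To find the exact order for three nodes, we must limit what can be achieved by treatment during a small fraction of the time. We first remove outside acquisition from all nonempty states.

Let $\mathcal K\ni\emptyset$ be a family of states closed under taking subsets. The *pruned chain* accepts outside arrivals only when it is empty, and it jumps to $\emptyset$ whenever it would enter $\mathcal K$. We choose $\mathcal K$ by optimal stopping, in the spirit of the restart problem of Katehakis and Veinott [9].

**Lemma 5.2 (Pruning).** *Fix constant rates, with outside rates $a_j>0$, and a node $k$ with stationary prevalence $m_k$. For some $\mathcal K$, the stationary prevalence $\eta$ of node $k$ in the pruned chain is at least $m_k/(n+1)$.*

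*Proof.* Let $Q_0$ be the generator of the isolated household $X$. For $\eta\in[0,1]$ define
$$\Psi(x)=\sup_\tau\ \mathbb E_x\int_0^\tau\big(\mathbf 1_{k\in X_t}-\eta\big)dt,$$
where $\tau$ ranges over stopping times not exceeding the extinction time. This is continuous in $\eta$ and vanishes at $\eta=1$. At $\eta=0$ it is positive for $x=\{k\}$. So we can choose $\eta\in(0,1)$ with $\sum_ja_j\Psi(\{j\})=\eta$.

By (F1), $\Psi$ is nondecreasing, so $\mathcal K=\{\Psi=0\}$ is closed under taking subsets. The optimality equation for stopping gives
$$Q_0\Psi(x)\le\eta-\mathbf 1_{k\in x},$$
with equality outside $\mathcal K$. The pruned generator therefore maps $\Psi$ to $\eta-\mathbf 1_{k\in x}$ at all its states, including $\emptyset$. Hence its stationary prevalence is $\eta$.

Let $\tilde\Psi(x)$ be the minimum of $\sum_i\Psi(x^i)$ over all representations $x=\bigcup_ix^i$. By monotonicity, the minimum is attained by a partition into at most $n$ parts. In the construction (F1), the process started from $x$ is the union of those started from the $x^i$. Thus $\mathbb E_x\tilde\Psi(X_t)\le\sum_i\mathbb E_{x^i}\Psi(X_t)$, with equality at $t=0$. Differentiating gives
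$$Q_0\tilde\Psi(x)\le n\eta-\mathbf 1_{k\in x}.$$
Moreover $\tilde\Psi(x\cup\{j\})-\tilde\Psi(x)\le\Psi(\{j\})$. So the full generator maps $\tilde\Psi$ to at most $(n+1)\eta-\mathbf 1_{k\in x}$. Integrating against the stationary law proves the lemma. ∎

**Proposition 5.3 (Rare pulses).** *Let $n=3$ and $\vartheta\in[\varepsilon,1]$. Consider a reference chain with constant rates, positive outside rates and stationary prevalences $m^0$. Let $U$ be a periodic set of times of density at most $\varepsilon^2/(75\vartheta)$. Suppose that a periodic household chain satisfies the following conditions.*

- *Outside $U$, its outside rates and soil rates are at least the reference ones.*
- *On $U$, its soil rates are at least $\varepsilon$ times the reference ones.*
- *Its loss rates and its transmission rates from hosts are the reference ones.*

*Then its periodic law satisfies $\langle m_k\rangle\ge\vartheta m_k^0/16$ for every $k$.*

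*Proof.* Fix $k$. We name states by listing their elements, for example $E1=\{E,1\}$, and write $b_1,b_2$ for the reference soil rates.

*Step 1: a smaller linear system.* Take the pruned reference chain of Lemma 5.2, with stationary law $\pi$ and prevalence $\eta\ge m_k^0/4$. Outside $\mathcal K$, $\pi$ is also the stationary mass of a system of independent particles. They are injected at $\{j\}$ at rate $\sigma_j=\pi(\emptyset)a_j$, move as isolated households, and are killed in $\mathcal K$.

Keep the $\sigma_j$ fixed and regard the rates $b_1$ of $E\to E1$ and $b_2$ of $E\to E2$ as separate variables. By (F5), the numerator of $\eta$ has the form $N_0+b_1N_1+b_2N_2$. Number the hosts so that $b_2N_2\ge b_1N_1$, and change these two transition rates, and no others, to $0$ and $\vartheta b_2$. The denominator does not increase. So the new stationary mass $\hat\pi$ gives node $k$ a prevalence $\hat\eta\ge\vartheta\eta/2$.

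Now modify this system on $U$. Stop the injections, and lower the soil contributions to
$$E\to E2,\qquad E1\to E12,\qquad E2\to E12\tag{6}$$
to $\varepsilon b_2$, $\varepsilon b_2$ and $\varepsilon b_1$ respectively. Let $\mu_t$ be the resulting mass, with $\mu_0=0$.

The coupling (F1) applies to each particle, and killing in $\mathcal K$ preserves inclusion. Hence
$$\mu_t(\Gamma)\le\hat\pi(\Gamma)\le\pi(\Gamma)\quad\text{for every increasing family }\Gamma\not\ni\emptyset.\tag{7}$$
In particular the total mass $|\mu_t|$ is at most $1-\pi(\emptyset)$. Put the remaining mass at $\emptyset$. The result is the law of a pruned chain with outside rates
$$\mathbf 1_{t\notin U}\,\frac{\sigma_j}{1-|\mu_t|}\le\mathbf 1_{t\notin U}\,a_j.$$
This chain can be coupled below the chain of the proposition, since extra jumps to $\emptyset$ preserve inclusion. Thus $m_k(t)\ge\mu_t(k\in x)$.

*Step 2: the state $E1$.* Put $J_i=\gamma_i\hat\pi(E12)$. By (7),
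$$\mu_t(E12)\le\hat\pi(E12),\qquad\mu_t(x)\le\hat\pi(x)+\hat\pi(E12)\quad\text{if }|x|=2.$$
We examine sets of states, which we call blocks. States of $\mathcal K$ are omitted from them and have mass zero. Masses in a block can only increase if we replace its inflows by upper bounds and its exit rates by lower bounds. With constant data, the stationary mass at a state $x$ is a ratio. Its numerator is the flux of entering particles that reach $x$ within the block. Its denominator is the rate of leaving $x$ and not returning within the block.

In the block $\{1,E1\}$, the inflow to $1$ exceeds its value under $\hat\pi$ by at most $J_2$. The inflow to $E1$ is at most its value under $\hat\pi$, which is $J_2$. So the numerator for $E1$ is at most doubled. The denominator is at least $\varepsilon$ times its stationary value. Therefore
$$\mu_t(E1)\le2\hat\pi(E1)/\varepsilon.\tag{8}$$

*Step 3: the states $E2$ and $E$.* Compared with their values under $\hat\pi$, the inflows of the block $\{2,E2,E\}$ are bounded as follows.

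- The inflow to $E2$ is at most its stationary value $J_1$.
- The inflows to $2$ and to $E$ each increase by at most $J_1$.
- By (8), the inflow to $E$ is also at most $2/\varepsilon$ times its stationary value.

Replace each inflow by its best bound, and the rate of $E2\to E12$ by its lowest value. In this step, $\mu_t$ denotes the resulting larger masses. Only the rate of $E\to E2$ still varies. It lies between $\vartheta b_2/\lambda$ and $\vartheta b_2$, where $\lambda=\vartheta/\varepsilon\ge1$.

Let $\pi'$ be the stationary mass when this rate is held at $\vartheta b_2$. The argument of Step 2, followed by the balance equation at $E$, gives
$$\pi'(E2)\le3\hat\pi(E2)/\varepsilon,\qquad\pi'(E)\le3\hat\pi(E)/\varepsilon.\tag{9}$$

From $E$, a particle either moves to $E2$ or leaves the block. Use the same exponential clocks for the varying and the constant rate. With the varying rate, the clock for $E\to E2$ takes between $1$ and $\lambda$ times as long to ring. The particle therefore follows the same sequence of states, possibly leaving the block earlier. Its holding times at $E$ are at most $\lambda$ times longer, and the others are unchanged. Since the inflows are constant, integration over the entry times gives
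$$\mu_t(2)+\mu_t(E2)+\mu_t(E)\le\pi'(2)+S,\qquad S=\pi'(E2)+\lambda\pi'(E).$$

We claim that $\mu_t(E2)+\mu_t(E)\le2S$. This is clear if $\pi'(2)\le S$. Otherwise $\mu_t(2)\le2\pi'(2)$ at all times. The block $\{E2,E\}$ then has inflows at most twice those under $\pi'$, and the same lifetime argument proves the claim.

There are now two cases.

- If $\pi'(E2)\ge\lambda\pi'(E)$, then $\mu_t(E2)\le4\pi'(E2)$, and the equation at $E$ gives $\mu_t(E)\le4\lambda\pi'(E)$.
- Otherwise $\mu_t(E)\le4\lambda\pi'(E)$. The block $\{2,E2\}$ then has inflows at most $4\lambda$ times those under $\pi'$, so $\mu_t(E2)\le4\lambda\pi'(E2)$.

Together with (8) and (9), both cases give
$$\mu_t(x)\le12\,\vartheta\varepsilon^{-2}\,\hat\pi(x)\qquad\text{for }x=E,\ E1,\ E2.\tag{10}$$

*Step 4: the loss caused by the pulses.* Let $h(x)$ be the mean time during which node $k$ is a carrier, for a particle started at $x$ in the system that defines $\hat\pi$. The function $h$ is nondecreasing, and $\hat\eta=\sum_j\sigma_jh(\{j\})$. For a transition $x\to x'$ of rate $r$, (F5) gives
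$$r\,\hat\pi(x)\big(h(x')-h(x)\big)=r\,\partial\hat\eta/\partial r\le\hat\eta.$$
Apply this inequality and (10) to the three transitions (6). We obtain
$$\frac d{dt}\,\mu_th\ge-\mu_t(k\in x)+\hat\eta-\mathbf 1_U(t)\,\big(1+36\vartheta\varepsilon^{-2}\big)\hat\eta.$$
The function $\mu_th$ is bounded. Averaging over a long interval yields
$$\langle m_k\rangle\ge(1-37/75)\,\hat\eta\ge\vartheta m_k^0/16.\qquad∎$$

**Theorem 5.4 (Exact order for three nodes).** *If $\delta\ge\varepsilon^2$, then*
$$\frac1{144\,\varepsilon\sqrt\delta}\le R_3\le\frac{900}{\varepsilon\sqrt\delta}.$$

*Proof.* The lower bound follows from Theorem 4.3 with $d=2$. For the upper bound, by Lemma 2.1 it suffices to consider a periodic solution $(p,u)$. Put $\vartheta=\varepsilon/\sqrt\delta\in[\varepsilon,1]$ and $f=\varepsilon\sqrt\delta/900$. Define a constant intervention by $\hat u_k=\bar u$ if $\langle u_k^2\rangle>f$, and $\hat u_k=0$ otherwise. Then $\hat u_k^2\le\langle u_k^2\rangle/f$.

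Let $U$ be the set of times at which $u_k>1/2$ for some $k$ with $\hat u_k=0$. Its density is at most $12f=\varepsilon^2/(75\vartheta)$. Proposition 5.3 applies with reference outside rates $\frac12(1-\hat u_k)\delta\alpha_k$ and reference soil rates $\frac12(1-\hat u_E)\beta_{Ei}$.

At the equilibrium for $\hat u$, the outside rates are at most $(1-\hat u_k)\alpha_k$. The soil rates act at three states. So (F3) and (F5) give $m^0\ge(\delta/2)\,2^{-3}m^\infty(\hat u)$, and hence
$$m^\infty(\hat u)\le\frac{256}{\varepsilon\sqrt\delta}\,\langle m\rangle.$$
Each of the two parts of the cost of $\hat u$ is therefore at most $900/(\varepsilon\sqrt\delta)$ times the corresponding part of $\langle\ell\rangle$. ∎

For $\bar u=0.9$, the hypothesis covers every $\varphi\le0.99$.

## 6 An upper bound for every community share

The bounds of Section 5 diverge as $\varphi\to1$. Near an epidemic threshold, a small change of the rates can alter the prevalences by an arbitrarily large factor. We show that $R_n$ nevertheless stays bounded. Put
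$$M=2^n,\qquad H=(4M\varepsilon^{-2M})^M,\qquad K=2H\varepsilon^{-3M-1}.$$

**Lemma 6.1.** *Let $\mathcal L$ be an irreducible generator on at most $M$ states, with positive invariant measure $\nu$. Let $\mathcal L_t$ be a periodic generator whose rates lie between $\varepsilon$ and $1$ times those of $\mathcal L$. The periodic solution of $\dot\nu_t=\nu_t\mathcal L_t$ with the same total mass as $\nu$ satisfies $\langle\nu_t\rangle\ge\varepsilon^M\nu$ and $\nu_t\le H\nu$.*

*Proof.* The measure $\langle\nu_t\rangle$ is invariant for the rates $\langle\nu_t(x)\mathcal L_t(x,x')\rangle/\langle\nu_t(x)\rangle$. These lie in the same intervals, so (F5) gives the first claim.

Number the states by decreasing $\nu$. Then $\nu_t(1)\le M\nu(1)$. Suppose that $\nu_t\le C\nu$ on the first $i-1$ states at all times, and let $\Lambda$ be the set of remaining states. Let $\tau$ be the time needed to leave $\Lambda$ from a given state and starting time. Let $\tau^0$ be the corresponding time under $\mathcal L$.

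Let $\zeta$ be an independent sum of two independent standard exponential variables. Then $\mathbb P(\zeta\le1)>1/4$ and $\mathbb E\zeta^{-1}=1$. For $a>0$, $\mathbb P(\tau>a\zeta)$ is an absorption probability of a chain with at most $2M$ transient states. Averaging the rates against the occupation times, as above, shows that it is also the absorption probability of a homogeneous chain with rates in the same intervals. By (F5),
$$\mathbb P(\tau>a)\le4\,\mathbb P(\tau>a\zeta)\le4\varepsilon^{-2M}\,\mathbb P(\tau^0>a\zeta).$$
The right side does not depend on the starting time, and its integral over $a$ is $4\varepsilon^{-2M}\mathbb E\tau^0$.

The inflows to $\Lambda$ are at most $C$ times their stationary values. Integrating over entry times gives
$$\nu_t(\Lambda)\le4\varepsilon^{-2M}C\,\nu(\Lambda)\le4M\varepsilon^{-2M}C\,\nu(i).$$
Induction on $i$ proves the second claim. ∎

The next proof averages logarithms along a periodic orbit, as Clairambault, Gaubert and Perthame [10] did for linear cooperative systems.

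**Theorem 6.2 (Uniform bound).** *Let $(p,u)$ be a periodic solution, and define $\hat u_k=\min(\bar u,K\langle u_k\rangle)$. Then $m^\infty(\hat u)\le2K\langle m\rangle$. Consequently, for every $\varphi$,*
$$R_n\le K^2\le(2/\varepsilon)^{5\cdot4^n}.$$

*Proof. Step 1: dual variables.* For a set $A$ of nodes put $Y_A=\mathbb P(X\cap A\ne\emptyset)$, so that $Y_\emptyset=0$. Let $a_A$ be the sum of the outside rates over $A$. Every household chain satisfies
$$\dot Y_A=a_A(1-Y_A)+\sum_{A'}q(A,A')(Y_{A'}-Y_A),\tag{11}$$
where
$$q(A,A\setminus\{k\})=\gamma_k\quad(k\in A),\qquad q(A,A\cup\{j\})=\sum_{k\in A}\beta_{jk}(u)\quad(j\notin A).$$

Freeze the pressure at $s_0=\frac12\omega\cdot m^\infty(\hat u)$. For a constant intervention $u'$, let $y_A$ be the stationary solution of (11). Let $G(A)$ be the mean occupation time of the chain with rates $q$, killed at rate $a_A$ and at $\emptyset$, and started with mass $\omega_k$ at each $\{k\}$. Solving (11) and differentiating in $u'$ gives
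$$g_{u'}(s_0)=\sum_AG(A)a_A,\qquad-\frac{\partial g_{u'}(s_0)}{\partial u'_k}=G\cdot c_k,$$
where
$$c_k(A)=\mathbf 1_{k\in A}\,a_k(s_0)(1-y_A)+\mathbf 1_{k=E\notin A}\sum_{i\in A}\beta_{Ei}\,(y_{A\cup\{E\}}-y_A).$$
Each $c_k(A)$ is a nonnegative combination of stationary probabilities.

Let $I=\{k:\hat u_k<\bar u\}$. Put $u_k^0=0$ for $k\in I$ and $u_k^0=\bar u$ otherwise. From now on $y$, $G$, $c_k$ and $g=g_{u^0}(s_0)$ are evaluated at $u^0$. By (F5), between $u^0$ and $\hat u$ the occupation times and stationary probabilities are at least $\varepsilon^M$ times their values at $u^0$. By (F4), $g\ge g_{\hat u}(s_0)>s_0$. Hence $\Delta=\log(g/s_0)$ is positive, and
$$g\Delta\ge g-s_0\ge g-g_{\hat u}(s_0)\ge\varepsilon^{2M}K\sum_{k\in I}\langle u_k\rangle\,G\cdot c_k.\tag{12}$$

*Step 2: a logarithmic inequality.* Let $s(t)=\omega\cdot m(t)$ and $\chi(t)=\min(1,s(t)/s_0)$. Let $a_A(t)$ and $q_t$ be the coefficients of (11) for the pressure $s_0$ and the intervention $\max(u(t),u^0)$. Multiply the outside rates by $\chi(t)$, and let $Y$ describe the periodic law of the resulting linear chain. Since $\chi\,a_k(s_0)\le a_k(s(t))$, (F1) gives
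$$Y_A\le y_A,\qquad\sum_k\omega_kY_{\{k\}}\le s(t).$$

For $A\ne\emptyset$ put $L_A=\log(Y_A/y_A)\le0$. Divide (11) by $Y_A$, and use $\chi(1-Y_A)\ge\chi-Y_A$ and $e^z-1\ge z$. This gives
$$\dot L_A\ge\frac{a_A(t)}{y_A}(\log\chi-L_A)+\sum_{A'\ne\emptyset}q_t(A,A')\frac{y_{A'}}{y_A}(L_{A'}-L_A)-\sum_{k\in I}u_k\frac{c_k(A)}{y_A}.$$
For the last term we used the stationarity of $y$, in the form
$$a_A(t)(1-y_A)+\sum_{A'}q_t(A,A')(y_{A'}-y_A)=-\sum_{k\in I}u_k(t)\,c_k(A).$$

Let $\rho_k=\omega_ky_{\{k\}}/g$ and $\bar L=\sum_k\rho_kL_{\{k\}}\le0$. Jensen's inequality gives $\log(s/g)\ge\bar L$, so
$$\log\chi\ge\bar L+\Delta\mathbf 1_{s<s_0}.$$
Let $\mathcal L_t$ be the generator on nonempty sets with two kinds of jumps from $A$: to $A'$ at rate $q_t(A,A')y_{A'}/y_A$, and to $\{k\}$ at rate $\rho_ka_A(t)/y_A$. We obtain
$$\dot L_A\ge(\mathcal L_tL)_A+\Delta\mathbf 1_{s<s_0}\frac{a_A(t)}{y_A}-\sum_{k\in I}u_k\frac{c_k(A)}{y_A}.\tag{13}$$

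*Step 3: averaging.* Let $\mathcal L$ be the same generator for the constant intervention $u^0$. The balance equations for $G$ and $y$ show that $\nu(A)=G(A)y_A$ is invariant for $\mathcal L$. Its support is closed and irreducible, because every state jumps to each $\{k\}$ with $\omega_k>0$.

Apply Lemma 6.1 on this support, with time reversed, to the periodic solution of $-\dot\nu_t=\nu_t\mathcal L_t$. The function $\Phi(t)=\sum_A\nu_t(A)a_A(t)/y_A$ then satisfies
$$\Phi\le Hg,\qquad\langle\Phi\rangle\ge\varepsilon^{M+1}g.$$
The derivative of $\sum_A\nu_t(A)L_A$ has mean zero. By (13) and (12),
$$\Delta\,\langle\Phi\mathbf 1_{s<s_0}\rangle\le H\sum_{k\in I}\langle u_k\rangle\,G\cdot c_k\le\tfrac12\varepsilon^{M+1}g\Delta.$$
Hence the set of times $\{s\ge s_0\}$ has density at least $\varepsilon^{M+1}/(2H)=\varepsilon^{-2M}/K$.

*Step 4: the prevalences.* Consider the stationary construction (F1) with intervention $\bar u\mathbf 1$ and pressure $s_0$. By (F3) and (F5), its prevalences are at least $\frac12\varepsilon^Mm^\infty(\hat u)$. Keep only the arrivals at times when $s\ge s_0$. The resulting law lies below $p(t)$.

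Given that some arrival has a path to $(k,t)$ in the stationary construction, the age of the latest such arrival has a law independent of $t$. Averaged over $t$, the probability that this arrival is kept equals the density of $\{s\ge s_0\}$. Therefore $\langle m\rangle\ge m^\infty(\hat u)/(2K)$.

Also $\hat u_k^2\le K^2\langle u_k^2\rangle$. So $\ell_s\le K^2\langle\ell\rangle$, and Lemma 2.1 gives $R_n\le K^2$. Finally, since $M\ge8$,
$$K^2=4(4M)^{2M}\varepsilon^{-4M^2-6M-2}\le(2/\varepsilon)^{5M^2}.\qquad∎$$

## 7 Discussion

In our examples, the trait survives in a household because the hosts and the soil keep reinfecting one another. Treating the soil makes random extinction more likely, and the effect is strongly convex in the effort. The examples do not need fast switching: the period is fixed before the loss rates are made large, so a pulse can last for many durations of carriage. They do not need community feedback either, although for three nodes feedback increases the worst-case loss by a factor of order $\delta^{-1/2}$ in the range of Theorem 5.4.

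The results have limits. They concern the worst case over the parameters. The lower bounds use very strong transmission inside households, and the doubly exponential bound also uses widely separated loss rates. They do not contradict the numerical certificates of [1] for the parameters of Tenkodogo, and they do not decide dissipativity for those rates at $\varphi=0.9$. The numerical constants have not been optimised.

Three quantitative gaps remain.

- In Theorem 5.1, the coefficient of $2^n$ in the exponent is only located between $1/16$ and $1/2$.
- For three nodes and $\delta<\varepsilon^2$, Theorem 4.3 gives $R_3\ge1/(144\varepsilon^2)$, and we have no matching upper bound.
- We do not know whether $4^n$ can be replaced by $O(2^n)$ in Theorem 6.2.

## 8 Conclusion and remarks

The dissipativity hypothesis cannot be removed from the turnpike theorem of [1]. For arbitrary rates and cost weights, the best constant intervention is still within a factor of the long-run optimum that depends only on $\bar u$ and $n$. This factor is unbounded as $\bar u\to1$ already for three nodes, and for every fixed $\bar u$ it must grow doubly exponentially with the household size.
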